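# The Price of Small Client Drift For Federated Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far apart two clients can drift when they run the same first-order method on nearly identical smooth and monotone variational inequalities (VIs). Wang and Kale (2026) traced a $\sqrt K$ loss in their rate for Local Extra SGD to the expansiveness of the extragradient step. We prove that this expansiveness is shared by all methods. Let $\kappa=LD^2/\epsilon$. In high dimension, every method that reaches error $\epsilon$ in $K$ steps, randomized or not, amplifies small perturbations $\exp(\Omega(\kappa^2/K))$ times more than the proximal point method does. Extragradient matches this bound. Hence the best rate compatible with proximal-point drift is $\Theta(1/\sqrt K)$, and every method with the optimal $O(1/K)$ rate is exponentially unstable. Next, we determine, up to a logarithmic factor, how many sequential steps are needed to control the drift at a prescribed perturbation level. Finally, we show that the corresponding law in convex optimization is $\exp(\Theta(\kappa/K))$, so every accelerated method is exponentially unstable as well.

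## 1 Introduction

In federated learning, each client takes $K$ local steps between communications. The standard analysis of such methods rests on the *client drift*, the distance between the models of two clients. For convex and smooth losses, a gradient step of size $1/L$ is non-expansive. Noise and heterogeneity therefore accumulate along a local run but are never amplified.

For smooth and monotone VIs, the natural local method is extragradient, which gives Local Extra SGD (LESGD). Wang and Kale (2026) bound its squared drift by $O(\eta^2\sigma^2K)$, but only for step sizes $\eta=O(1/(\sqrt KL))$. Over $R$ rounds, this restriction produces the term $LD^2/(\sqrt KR)$ in their rate. They identify the expansiveness of extragradient as the cause and replace it by an inexact proximal point method, LIPPAX. That method pays with an inner loop of length $H$ and an additive drift term that decays exponentially in $H$ but never vanishes.

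This raises a basic question: **can any first-order method be both as fast as extragradient and as stable as the proximal point method?**

We show that the answer is no, and we find the trade-off. Let $\kappa=LD^2/\epsilon$. If two operators differ by at most $\xi$, the exact proximal point method, run to error $\epsilon$, has drift $O(\xi D^2/\epsilon)$. We call the ratio of a method's drift to $\xi D^2/\epsilon$ its *amplification*.

**Table 1.** Amplification of methods that reach error $\epsilon$ in $K$ sequential steps.

| Setting | Method | Reference | Amplification | Range of $\xi$ |
|---|---|---|---|---|
| VI | Every method | Theorem 1 | $\exp(\Omega(\kappa^2/K))$ | small |
| VI | Extragradient | Theorem 2 | $O(1)\cdot\exp(O(\kappa^2/K))$ | all |
| VI | Pipelined proximal point | Theorem 3 | $O(1)$ | $\xi\ge 2^{-K}LD$ |
| Convex | Every method | Theorem 4 | $\exp(\Omega(\kappa/K))$ | small |
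| Convex | Nesterov with inner gradient steps | Theorem 5 | $O(1)\cdot\exp(O(\kappa/K))$ | all |

Our contributions are as follows.

- **A lower bound for all methods.** Every method has amplification $\exp(\Omega(\kappa^2/K))$ (Theorem 1). This holds even if it is randomized, knows $\xi$, and queries many points in each step. Extragradient attains the bound (Theorem 2). So the step size $1/(\sqrt KL)$ of LESGD is the largest that any method can afford if its drift is to stay at the proximal-point level (Corollary 1).
- **The cost of an additive term.** A pipelined inexact proximal point method has additive drift $O(2^{-K}D)$ (Theorem 3). For $K\ll\kappa^2$, no method can reduce this term below $K^{-O(K)}D$. Controlling the drift at level $\xi$ thus takes $\kappa+\min\{\kappa^2,\ln(LD/\xi)\}$ sequential steps, up to a factor $O(\ln\kappa)$ (Corollary 2).
- **Convex optimization.** Here the optimal amplification is $\exp(\Theta(\kappa/K))$ (Theorems 4 and 5). Attia and Koren (2021) proved that Nesterov's method is exponentially unstable. We show that the rate $O(1/K^2)$ itself forces exponential instability.

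The main technical idea is to give the two clients mirror images of one problem. We arrange that the accurate points of the two copies are exponentially farther apart than their constant terms. Apart from those terms, the copies should belong to a single monotone operator. This cannot hold everywhere, but it is needed only at points reachable in $K$ steps. We restore monotonicity at each step using a fresh orthogonal direction. By orthogonality, the loss per step is quadratic in the size of the repair, which produces the exponent $\kappa^2/K$.

## 2 Related Work

**Federated Variational Inequalities.** LESGD was analyzed by Beznosikov et al. (2022) and Wang and Kale (2026). Gorbunov et al. (2022) showed that the extragradient operator need not be co-coercive. Lower bounds under intermittent communication are given by Woodworth et al. (2021) for convex problems, and by Dvinskikh et al. (2026) and Novoselov et al. (2026) for VIs. They concern the error and do not address drift.

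**Algorithmic Stability.** Hardt et al. (2016) derived stability of gradient descent from non-expansiveness. Chen et al. (2018) proved a polynomial trade-off between stability and convergence. Attia and Koren (2021) proved the exponential lower bound for Nesterov's method, which is the result closest to ours. Attia and Koren (2022) then obtained stable accelerated methods at the price of logarithmic factors in the sample size. For VIs, Boob and Guzmán (2021) analyzed the stability of extragradient and of an inexact proximal point method.

**Reproducibility.** Ahn et al. (2022) bounded the deviation between two runs with inexact oracles. Zhang et al. (2023) combined optimal deviation with gradient complexity that is optimal up to logarithms. The method-independent lower bounds in this and the preceding line of work are polynomial. We know of no earlier exponential lower bound for all methods.

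## 3 Preliminaries

Let $\mathcal Z_D=\{z\in\mathbb R^d:\|z\|\le D\}$. Throughout, $c$ and $C$ denote positive absolute constants, and $\kappa=LD^2/\epsilon\ge1$.

**Definition 1 (Operators).** The class $\mathcal V$ consists of the monotone, $L$-Lipschitz operators on $\mathbb R^d$ with a zero in $\mathcal Z_D$. The error of a point $x$ is
$$\mathrm{err}(x)=\sup_{z\in\mathcal Z_D}\langle V(z),x-z\rangle\ge0 .$$

**Definition 2 (Local method).** A method with $K$ steps and width $B$ queries the exact value of $V$ at up to $B$ points in each step, and then outputs a point $\mathcal A(V)$. Its choices are arbitrary measurable functions of earlier replies and random coins. It is *$\epsilon$-accurate* if $\mathbb E\,\mathrm{err}(\mathcal A(V))\le\epsilon$ for all $V\in\mathcal V$. It is a *span method* if its queries and output lie in the linear span of the replies from earlier steps.

**Definition 3 (Amplification).** For two runs that share their coins,
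$$\mathrm{Amp}(\xi)=\frac{\epsilon}{\xi D^2}\,\sup\Big\{\mathbb E\|\mathcal A(V)-\mathcal A(V')\|:\ V,V'\in\mathcal V,\ \sup_z\|V(z)-V'(z)\|\le\xi\Big\}.$$

The constraint is the usual bounded heterogeneity assumption. Only the outputs are compared, so our lower bounds also apply to the drift of whole trajectories.

## 4 Tight Drift Bounds For Federated VIs

Section 4.1 gives the lower bound, Section 4.2 shows that extragradient matches it, and Section 4.3 treats a fixed perturbation level.

### 4.1 A Lower Bound for All Methods

The proof of our main result is given in Appendix A.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose*
$$K\ge\kappa,\qquad 2\le A\le \exp(c\kappa^2/K),\qquad 0<\xi\le LD\,(AK)^{-CK}.$$
*Fix any $B$ and let $d$ be sufficiently large. For every $\epsilon$-accurate method with $K$ steps and width $B$, there are $V^+,V^-\in\mathcal V$ with $\sup_z\|V^+(z)-V^-(z)\|\le\xi$ such that*
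$$\|\mathcal A(V^+)-\mathcal A(V^-)\|\ge A\,\frac{\xi D^2}{\epsilon}$$
*with probability at least $1/2$, however the two runs are coupled. For span methods, every $d\ge CK^3$ suffices, and $V^+-V^-$ is a constant vector.*

A method with fewer than $\kappa$ steps can be padded with idle steps. So every method with error $O(LD^2/K)$ has amplification $e^{\Omega(K)}$ for small $\xi$. Conversely, bounded amplification for all $\xi$ forces $\epsilon=\Omega(LD^2/\sqrt K)$.

The same conclusion holds when the clients share an operator and differ only in their noise. Write the error as $\epsilon=D^2/(\eta K)$, so that $\eta$ is the effective step size of the method.

**Corollary 1 (Noise).** *Suppose $C/(\sqrt KL)\le\eta\le1/L$. Let $\sigma>0$ be small enough and $d$ large enough. For every $\epsilon$-accurate method with $K$ steps and width one, there are an operator in $\mathcal V$ and two unbiased oracles for it, each of variance at most $\sigma^2$, such that the outputs $x,x'$ satisfy*
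$$\mathbb E\|x-x'\|^2\ge\tfrac1{16}\exp(2c\,\eta^2L^2K)\;\eta^2\sigma^2K .$$

*Proof.* Apply Theorem 1 with $\xi=\sigma/(2\sqrt K)$ and $A=\exp(c\eta^2L^2K)$. The first oracle returns $V^+$. The second returns $V^-+4K(V^+-V^-)$ with probability $1/(4K)$, and $V^-$ otherwise. Its mean is $V^+$ and its variance is at most $4K\xi^2=\sigma^2$. With probability at least $3/4$, all its replies equal $V^-$. Hence $\|x-x'\|\ge A\eta\sigma\sqrt K/2$ with probability at least $1/4$. ∎

**Remark 1 (Scope).** These are lower bounds on drift, not on the error of a federated algorithm. The perturbation is exponentially small, and Theorem 3 shows that it has to be. For methods that leave the span, our proof also uses a very large dimension, $B(LD/\xi)^2\exp(K^{O(1)})$.

### 4.2 Extragradient Is Optimal

The local update of LESGD, with exact replies and $z_0=0$, is
$$x_t=z_{t-1}-\eta V(z_{t-1}),\qquad z_t=z_{t-1}-\eta V(x_t).$$
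The next bound follows the drift calculation of Wang and Kale (2026), without their restriction on $\eta$. The proof is in Appendix B.

**Theorem 2.** *Let $K\ge2\kappa$, $T=\lfloor K/2\rfloor$ and $\eta=D^2/(2\epsilon T)$. Then $\frac1T\sum_{t=1}^Tx_t$ is $\epsilon$-accurate, and $\mathrm{Amp}(\xi)\le3\exp(3\kappa^2/K)$ for all $\xi>0$.*

Thus, for $2\kappa\le K\le c\kappa^2$, the best dimension-free bound on $\sup_\xi\mathrm{Amp}(\xi)$ is $\exp(\Theta(\kappa^2/K))$.

### 4.3 Small Drift By Pipelined Proximal Steps

LIPPAX finishes one inner loop before it starts the next. Algorithm 1 runs all inner loops at once, in the manner of waveform relaxation (Lelarasmee et al., 1982).

> **Algorithm 1: Pipelined Inexact Proximal Point**
>
> 1. Set $x_t^0=0$ for $t=1,\dots,T$, and $x_0^j=0$ for all $j$.
> 2. For $j=0,\dots,K-1$, update all $t=1,\dots,T$ in one step:
> $$x_t^{j+1}=x_{t-1}^j-\eta V(x_t^j).$$
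> 3. Return $\frac1T\sum_{t=1}^Tx_t^K$.

The proof of the following guarantee is in Appendix C.

**Theorem 3.** *Let $K\ge48\kappa$, $T=\lfloor K/2\rfloor$ and $\eta=D^2/(\epsilon T)$. Algorithm 1 is $\epsilon$-accurate. On operators in $\mathcal V$ that differ by at most $\xi$, its outputs differ by at most*
$$\frac{\xi D^2}{\epsilon}+4D\Big(\frac{12\kappa}{K}\Big)^{K/2}.$$

**Corollary 2.** *Let $\kappa\ge2$, $0<\xi\le LD$ and $\mathcal L=\ln(LD/\xi)$. Let $K^*$ be the least $K\ge\kappa$ such that, for some width and in every dimension, an $\epsilon$-accurate method with $K$ steps has $\mathrm{Amp}(\xi)\le9$. Then*
$$c\Big(\kappa+\min\Big\{\kappa^2,\frac{\mathcal L}{\ln\kappa}\Big\}\Big)\le K^*\le C\big(\kappa+\min\{\kappa^2,\mathcal L\}\big).$$

*Proof.* For the upper bound, use Theorem 2 with $K\ge3\kappa^2$, or Theorem 3 with $K\ge\max\{48\kappa,\log_2(LD/\xi)\}$. For the lower bound, Theorem 1 with $A=20$ shows that either $K^*>c\kappa^2/\ln20$ or $\mathcal L<CK^*\ln(20K^*)$. ∎

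## 5 Tight Drift Bounds For Convex Optimization

Let $\mathcal F\subset\mathcal V$ be the class of gradients $V=\nabla f$ of convex functions. Since $\mathrm{err}(x)\le f(x)-\min f$, a guarantee on the function value implies $\epsilon$-accuracy. The next result is proved together with Theorem 1 in Appendix A.

**Theorem 4.** *Theorem 1 holds with $\mathcal F$ in place of $\mathcal V$, both in the accuracy requirement and in the conclusion, when its first two conditions are replaced by $K\ge\sqrt\kappa$ and $2\le A\le\exp(c\kappa/K)$.*

A matching method replaces each gradient step of Nesterov's method by several gradient steps. See Appendix D.

**Theorem 5.** *For $K\ge3\sqrt\kappa$, there is a span method with $K$ steps and width one that guarantees $f(x)-\min f\le\epsilon$ on $\mathcal F$, and has $\mathrm{Amp}(\xi)\le3^{1+4\kappa/K}$ on $\mathcal F$ for all $\xi>0$.*

So the best rate with bounded amplification is $\Theta(1/K)$ for convex problems and $\Theta(1/\sqrt K)$ for VIs.

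**Remark 2 (Uniform stability).** For span methods, the two objectives $f^\pm$ in Theorem 4 differ by a linear function. Take a sample of $N$ copies of $f^+$ and replace one by $f^++N(f^--f^+)$, with $\xi=LD/N$. The new loss is convex and $L$-smooth, and its gradient differs from the old one by at most $LD$. Consequently, no full-gradient span method with rate $O(1/K^2)$ has uniform argument stability $\mathrm{poly}(K)\,D/N$ for all $N$.

## 6 Conclusion

We determined how the sensitivity of a first-order method must grow with its speed, both for monotone VIs and for convex optimization. Extragradient is optimal along the whole trade-off for VIs. An additive drift term, like the one of LIPPAX, is necessary for combining proximal-point drift with any rate better than $1/\sqrt K$.

Several questions remain open. Corollary 2 counts sequential steps and allows several queries per step. With one query per step, inner loops cost about $\kappa\ln(LD/\xi)$, and we have not shown that this product is necessary. We also do not know whether Theorem 1 holds for all methods in polynomial dimension, or for operators of convex-concave problems.

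## Appendix A. Proof of Theorems 1 and 4

We call the setting of Theorem 1 the *monotone case* and that of Theorem 4 the *gradient case*. We use one external result, due to Taylor et al. (2017) for finite sets and proved for arbitrary sets by Azagra et al. (2018).

**Extension theorem.** *Let values $f(z)$ and vectors $v(z)$ be given on a subset of a Euclidean space. Suppose that for all $z,z'$ in the subset,*
$$f(z)-f(z')-\langle v(z'),z-z'\rangle\ge\tfrac1{2\ell}\|v(z)-v(z')\|^2 .$$
*Then some convex function on the whole space, with $\ell$-Lipschitz gradient, has these values and gradients.*

**Parameters.** Let $L_1$ be the absolute constant of Lemma 3 below. Put $L_0=L_1+3$ and $\mu=10^6L_0/\kappa$. Let $n$ be the least positive even integer with
$$2^{n/4}\ge5\cdot10^7An^2,$$
so that $n\le C\ln A$. Set $r=s=n\mu$ in the monotone case, and $r=s^2=n^2\mu$ in the gradient case. If the constant $c$ in the theorems is small enough, their hypotheses give
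$$n\le K,\qquad (K+1)s^2\le n/4,\qquad K^{-2}\le\mu\le r\le s\le1. \tag{1}$$

**A chain.** We start from a chain of the classical type (Nesterov, 2004). Let $S$ be the shift on $\mathbb R^n$, with $Se_i=e_{i+1}$ and $Se_n=0$. Let $\lambda=1-1/n$ and
$$W=\begin{cases}r(I-\lambda S)&\text{in the monotone case},\\ r(I-\lambda S)^\top(I-\lambda S)&\text{in the gradient case}.\end{cases}$$
Put
$$x^*=(1,\lambda,\dots,\lambda^{n-1}),\qquad X=\|x^*\|\in[1,\sqrt n],\qquad b=re_1,\qquad \Lambda=\mathrm{diag}(1,2,\dots,2^{n-1}).$$
Then $Wx^*=b$. The matrix $W_0=W-\mu I$ is monotone and has norm at most $4$. Since $\Lambda S\Lambda^{-1}=2S$ and $\Lambda S^\top\Lambda^{-1}=S^\top/2$,
$$\|\Lambda W_0x\|\le6r\|\Lambda x\|. \tag{2}$$
All entries of $x^*$ are at least $1/e$, so its last $n/2$ entries have norm at least $X/4$. Therefore
$$\|x-x^*\|\le X/8\quad\Longrightarrow\quad\|\Lambda x\|\ge2^{n/2}/8. \tag{3}$$
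Rescaling the space and the operator preserves $\kappa$, $\xi/(LD)$ and the amplification. We may thus assume $L=L_0$ and $D=4X$.

**The drift space.** Let $\mathcal Y=(\mathbb R^n)^{K+2}$, with blocks $y_0,\dots,y_{K+1}$. Let $\iota_k$ embed $\mathbb R^n$ as block $k$, and let $\mathcal Y_k$ be the span of blocks $0,\dots,k$. Define
$$a_k=(1+s^2)^{k/2},\qquad\psi_0=1,\qquad\psi_{k+1}=sa_k,\qquad\Psi_ky=\sum_{i\le k}\psi_iy_i .$$
Then $\Psi_k\Psi_k^\top=a_k^2I$. Write $\Psi=\Psi_{K+1}$ and $a=a_{K+1}$. By (1), $\|\Psi\|=a\le e^{n/8}\le2^{n/4}$.

The first lemma is the repair by a fresh direction.

**Lemma 1.** *On the set $\{(y,q)\in\mathcal Y_K\times\mathbb R^n:\|q\|\le7r\|\Psi y\|\}$ there is a $(CKa/s)$-Lipschitz map $\Phi$ into $\mathcal Y$ such that $w=\Phi(y,q)$ has the following properties. First, $\Psi w=q$, and $w=0$ if $\Psi y=0$. Second, $w\in\mathcal Y_{k+1}$ if $y\in\mathcal Y_k$. Third,*
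$$\|w\|\le12\,\frac rs\,\|y\|,\qquad\|w\|^2\le130\,\frac r{s^2}\,\langle w,y\rangle. \tag{4}$$

**The problem seen by a client.** For $1\le k\le K+1$, let $\mathcal G_k$ be a separate copy of $\mathcal Y_k\cap\ker\Psi$. Form the orthogonal sums
$$E_k=\mathbb R^n\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_k,\qquad E=E_{K+1},$$
with points $u=(x,g_1,\dots,g_{K+1})$. We identify $\mathbb R^n$ with $E_0$. Let $\delta=2^{-n}\mu/4000$ and $\Gamma=C_0K^24^n/\mu^2$, for a large absolute constant $C_0$. Define $\Omega:E\to\mathcal Y$ by
$$\Omega u=\iota_0\Lambda x+\sum_{k=1}^{K+1}\Gamma^{k+1}g_k .$$
It maps $E_k$ into $\mathcal Y_k$, with norm at most $2\Gamma^{k+1}$ there. Since $\Psi\Omega u=\Lambda x$,
$$\|\Omega u\|\ge2^{-n/4}\|\Lambda x\|. \tag{5}$$

**Lemma 2.** *There is a function $j$ on $E$, with $\delta$-Lipschitz gradient and $\nabla j(0)=0$, such that $F(u)=W_0x+\nabla j(u)$ satisfies $F(E_k)\subseteq E_{k+1}$ for $0\le k\le K$. Moreover, (4) holds with $y=\Omega u$ and $w=\Omega F(u)$ for every $u\in E_K$.*

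**Two mirror images.** For small $\theta>0$, define $U^\pm:E\to E\oplus\mathcal Y$ by
$$U^\pm u=(\Sigma u,\ \pm\theta\Omega u).$$
Here $\Sigma=I$ in the monotone case, and $\Sigma=(I-\theta^2\Omega^\top\Omega)^{1/2}$ in the gradient case. If $\theta\|\Omega\|\le1/2$, then $\|u\|\le\|U^\pm u\|\le\frac32\|u\|$ and $\|\Sigma u\|\ge\theta\|\Omega u\|$. It follows that
$$\|U^+u-U^-u'\|^2\ge\theta^2\|\Omega(u-u')\|^2+\theta^2\|\Omega(u+u')\|^2\ge\theta^2\|\Omega u\|^2. \tag{6}$$

**Lemma 3.** *There are absolute constants $L_1$ and $c_0\in(0,1/2]$ with the following property. If $\theta\|\Omega\|\le c_0\mu$, then some $L_1$-Lipschitz, $(\mu/2)$-strongly monotone operator $V$ on $E\oplus\mathcal Y$ satisfies*
$$V(U^\pm u)=U^\pm(F(u)+\mu u)\qquad\text{for all }u\in E_K\text{ and both signs}.$$
*In the gradient case, $V$ is a gradient.*

The last lemma handles methods that leave the span.

**Lemma 4.** *Let $H$ be monotone and $(L_1+1)$-Lipschitz on $\mathbb R^m$, with $\|H(0)\|\le2$. Let $\mathcal E_0\subseteq\dots\subseteq\mathcal E_K$ be subspaces with $H(\mathcal E_k)\subseteq\mathcal E_{k+1}$ for $k<K$. Let $\zeta>0$ and let $d$ be sufficiently large. For each linear isometry $O:\mathbb R^m\to\mathbb R^d$ there is an operator $H_O$ on $\mathbb R^d$, a gradient in the gradient case, with these properties.*

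1. *$H_O$ is $(L_1+2)$-Lipschitz and $H_O+\frac\mu4I$ is monotone.*
2. *$\|H_O(z)-OH(O^\top z)\|\le\zeta$ on $\mathcal Z_D$. If $H'$ is another such operator, with its own subspaces, and $H-H'$ is a constant $v$, then $\|H_O-H'_O\|\le2\|v\|+4\zeta$ everywhere.*
3. *Run any method with $K$ steps and width $B$ on $H_O+\frac\mu2I$, with $O$ uniformly random. With probability at least $7/8$, its output $z$ satisfies $\|z\|>D$ or $\mathrm{dist}(O^\top z,\mathcal E_K)\le\zeta$.*

**Completing the proof.** Set $\theta=\xi/(5r)$ and $\zeta=\theta\mu/4000$. We have $\|\Omega\|\le2\Gamma^{K+2}$ and $\Gamma\le(AK)^{O(1)}$. So the hypothesis on $\xi$ gives $\theta\|\Omega\|\le c_0\mu$ when the constant $C$ in the theorems is large.

Take $V$ from Lemma 3 and define
$$H^\pm=V-U^\pm b-\tfrac\mu2I,\qquad\mathcal E_k^\pm=U^\pm E_k .$$
By Lemmas 2 and 3, these satisfy the hypotheses of Lemma 4. Let $V^\pm=H_O^\pm+\frac\mu2I$. These operators are $L_0$-Lipschitz and $(\mu/4)$-strongly monotone. Since $\|U^+b-U^-b\|=2\theta r$, they differ by at most $4\theta r+4\zeta\le\xi$.

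Fix a sign. As $Wx^*=b$,
$$\|V^\pm(OU^\pm x^*)\|\le\|U^\pm\nabla j(x^*)\|+\zeta\le\mu X/1000 .$$
By strong monotonicity, the zero $z^*$ of $V^\pm$ is within $X/250$ of $OU^\pm x^*$. In particular $\|z^*\|\le D/2$, so $V^\pm$ belongs to the required class.

Next, suppose $\|z-z^*\|>X/20$. In the definition of the error, test the point at distance $X/40$ from $z^*$ in the direction of $z$. This gives
$$\mathrm{err}(z)\ge\tfrac\mu4(X/40)^2=\mu X^2/6400 .$$
On the other hand, $\epsilon=L_0D^2/\kappa=16\mu X^2/10^6$. By Markov's inequality, the output is within $X/20$ of $z^*$ with probability at least $7/8$.

Call a run *good* if its output $z^\pm$ is within $X/20$ of $z^*$ and there is $u^\pm\in E_K$ with $\|O^\top z^\pm-U^\pm u^\pm\|\le\zeta$. Averaged over $O$, each run fails to be good with probability at most $1/4$. Fix an $O$ for which the two failure probabilities sum to at most $1/2$. Then both runs are good with probability at least $1/2$, under any coupling.

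On this event,
$$\|u^+-x^*\|\le\zeta+X/20+X/250\le X/8 .$$
Combining (3), (5) and (6), we obtain
$$\|z^+-z^-\|\ge\theta\|\Omega u^+\|-2\zeta\ge\theta\,2^{n/4}/10 .$$
Finally, $\xi D^2/\epsilon=5\theta r\kappa/L_0\le5\cdot10^6\theta n^2$. The choice of $n$ gives the claim.

For span methods, Lemma 4 is unnecessary. Take $V^\pm=V-U^\pm b$ on $E\oplus\mathcal Y$, which has dimension $O(nK^2)=O(K^3)$, and use $\mu I$ on any further coordinates. By induction, the queries of step $t$ lie in $\mathcal E^\pm_{t-1}$ and the output lies in $\mathcal E^\pm_K$. The same argument then applies with $\zeta=0$. ∎

### A.1 Proof of Lemma 1

Write $p=\Psi y$. For $0\le k\le K$, define the linear map
$$\Phi_k(y,q)=\frac r{a_k^2}\Psi_k^\top p+\frac1{sa_k}\iota_{k+1}(q-rp)\ \in\mathcal Y_{k+1}.$$
Then $\Psi\Phi_k=rp+(q-rp)=q$. The two terms are orthogonal, so with $h_k=\|p\|/a_k$,
$$\|\Phi_k\|^2\le r^2h_k^2+64(r/s)^2h_k^2\le65(r/s)^2h_k^2. \tag{7}$$

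We mix these maps according to the last significant block of $y$. Let $\tau=s/(32a)$ and $t_k=\|(y_k,\dots,y_{K+1})\|$. Put $\chi_0=1$ and
$$\chi_k=\min\{1,\ t_k/(\tau\|p\|)\}\qquad(k\ge1),$$
with $\chi_k=0$ if $p=0$. The $\chi_k$ are nonincreasing and $\chi_{K+1}=0$. So the weights $\omega_k=\chi_k-\chi_{k+1}$ are nonnegative and sum to one. Define $\Phi=\sum_{k=0}^K\omega_k\Phi_k$. The first property is immediate. If $y\in\mathcal Y_k$, then $\omega_i=0$ for $i>k$, which gives the second.

For the third, assume $p\ne0$ and $\omega_k>0$. Then $t_{k+1}<\tau\|p\|$, so $\|p-\Psi_ky\|\le at_{k+1}\le\|p\|/4$. Hence $\|y\|\ge\frac34h_k$, and
$$\langle\Phi_k,y\rangle\ge\frac r{a_k^2}\langle p,\Psi_ky\rangle-\frac{8r\|p\|\,t_{k+1}}{sa_k}\ge rh_k^2\Big(\frac34-\frac{8\tau a_k}s\Big)\ge\frac{rh_k^2}2 .$$
With (7), this shows that $w=\Phi_k$ satisfies (4). Both inequalities in (4) are convex constraints on $w$, so they hold for $\Phi$.

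For the Lipschitz bound, take two points of the domain. The identity $\|p\|\chi_k=\min\{\|p\|,t_k/\tau\}$ for $k\ge1$ gives
$$\|p\|\,|\chi_k-\chi_k'|\le2\|p-p'\|+\|y-y'\|/\tau .$$
Also,
$$\|\Phi_k\|\le9\|p\|,\qquad\|\Phi_k-\Phi_k'\|\le2\|p-p'\|+\|q-q'\|/s,\qquad\|p-p'\|\le a\|y-y'\| .$$
Substituting into
$$\|\Phi-\Phi'\|\le\sum_k|\omega_k-\omega_k'|\,\|\Phi_k\|+\sum_k\omega_k'\|\Phi_k-\Phi_k'\|$$
yields the constant $CKa/s$. ∎

### A.2 Proof of Lemma 2

We construct $j_1,\dots,j_{K+1}$ in order. Each $j_k$ depends only on the projection of $u$ onto $E_k$. Its gradient is $\delta/(K+1)$-Lipschitz and vanishes on $\{x=0\}$.

Suppose $j_1,\dots,j_k$ are given, with $0\le k\le K$. Put
$$F_k(u)=W_0x+\sum_{i\le k}\nabla j_i(u),\qquad q_k(u)=\Psi\Omega F_k(u).$$
Thus $q_k$ is $\Lambda$ times the $x$-component of $F_k$. The sum of gradients has norm at most $\delta\|x\|$. By (2),
$$\|q_k(u)\|\le6r\|\Lambda x\|+2^n\delta\|x\|\le7r\|\Psi\Omega u\| .$$
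For $u\in E_k$ we may therefore define
$$G_{k+1}(u)=\Gamma^{-(k+2)}\big[\Phi(\Omega u,q_k(u))-\Omega F_k(u)\big].$$
By Lemma 1, this vector lies in $\mathcal Y_{k+1}\cap\ker\Psi$, and we regard it as an element of $\mathcal G_{k+1}$. It vanishes when $x=0$. Since $F_k$ is $5$-Lipschitz and $\Omega$ has norm at most $2\Gamma^{k+1}$ on $E_k$, the map $G_{k+1}$ is $\ell$-Lipschitz with $\ell=CKa/(s\Gamma)$.

On the subset $E_k\cup\{x=0\}$ of $E_{k+1}$, prescribe the value $0$ everywhere. Prescribe the gradient $v=G_{k+1}$ on $E_k$ and $v=0$ on $\{x=0\}$. These data satisfy
$$\|v(u)-v(u')\|\le\ell\|u-u'\|,\qquad|\langle v(u),u'-u\rangle|\le\tfrac\ell2\|u-u'\|^2 .$$
Within $E_k$, this holds because $v\perp E_k$. For $u\in E_k$ and $u'\in\{x=0\}$, it follows from $\|v(u)\|\le\ell\|x\|$ and $\|u-u'\|^2\ge\|x\|^2+\|g'_{k+1}\|^2$. The remaining cases are immediate.

After adding $\ell\|u\|^2$, the data satisfy the extension theorem with constant $9\ell$. Subtracting $\ell\|u\|^2$ from the extension gives a function $j_{k+1}$ with the prescribed gradients and a $7\ell$-Lipschitz gradient. For large $C_0$ we have $7\ell\le\delta/(K+1)$, which completes the induction.

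On $E_k$, the construction gives $q_{k+1}=q_k$ and
$$\Omega F_{k+1}(u)=\Phi(\Omega u,q_k(u)). \tag{8}$$
Hence $G_{k+2}=0$ on $E_k$, so $\nabla j_i=0$ on $E_k$ whenever $i\ge k+2$. With $j=\sum_ij_i$, this proves $F(E_k)\subseteq E_{k+1}$. Equation (8) with $k=K$ and Lemma 1 give (4). ∎

### A.3 Proof of Lemma 3

**Monotone case.** Here (4) implies $\|w\|\le12\|y\|$ and $\langle w,y\rangle\ge0$. For any pair $(\bar y,\bar w)$ with these two properties, put $\rho=\|\bar y\|$ and
$$J=\rho^{-2}\big(\bar w\bar y^\top-\bar y\bar w^\top+\langle\bar w,\bar y\rangle I\big),$$
with $J=0$ if $\rho=0$. Then $J$ is monotone, $\|J\|\le36$, and $J\bar y=\bar w$. Let $\Pi_\rho$ be the projection onto the ball of radius $\rho$, and define
$$Z_{\bar y,\bar w}(y)=J\,\Pi_{2\rho}y+72\,(y-\Pi_\rho y).$$

This map is $108$-Lipschitz in $y$ and sends $\pm\bar y$ to $\pm\bar w$. It is also monotone in $y$. For $\|y\|<2\rho$, its Jacobian is $J$ plus a positive semidefinite matrix. For $\|y\|>2\rho$, the Jacobian of the second term is at least $36I$, which dominates that of the first.

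The map is moreover $C$-Lipschitz in $(\bar y,\bar w)$, uniformly in $y$. Indeed, $\rho J$ is bilinear in $\bar w$ and $\bar y/\rho$, which gives
$$\|\rho J-\rho'J'\|\le3\|\bar w-\bar w'\|+72\|\bar y-\bar y'\| .$$
The claim then follows from
$$\|Z(y)-Z'(y)\|\le2\rho\|J-J'\|+144|\rho-\rho'|,\qquad\rho\|J-J'\|\le\|\rho J-\rho'J'\|+36|\rho-\rho'| .$$

Let $P$ be the projection onto $E_K$, and set
$$V(u,y)=\big(F(u),\ Z_{\theta\Omega Pu,\ \theta\Omega F(Pu)}(y)\big)+\mu\,(u,y).$$
This is well defined by Lemma 2, and it satisfies the required identity. The $Z$ term depends on $u$ with Lipschitz constant $C\theta\|\Omega\|$. So $V$ has an absolute Lipschitz constant. It is strongly monotone with modulus $\mu-\delta-C\theta\|\Omega\|$, which is at least $\mu/2$ for small $c_0$.

**Gradient case.** Now $U^\pm$ are isometries. Let
$$f(u)=\tfrac12x^\top W_0x+j(u)+\tfrac\mu4\|u\|^2,\qquad v=\nabla f(u).$$
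The function $f$ is $6$-smooth and $(\mu/4)$-strongly convex. Its Bregman divergence therefore satisfies
$$B_f(u,u')\ge\tfrac1{24}\|v-v'\|^2+\tfrac\mu{16}\|u-u'\|^2. \tag{9}$$
For $u\in E_K$, write $y=\theta\Omega u$ and $w=\theta\Omega v=\theta\Omega F(u)+\frac\mu2y$. Since $r=s^2$, (4) gives $\|w\|^2\le260\langle w,y\rangle$.

At the points $U^\pm u$ with $u\in E_K$, prescribe the value $f(u)$ and the gradient $U^\pm v$. For two points of the same sign, (9) gives the hypothesis of the extension theorem. For opposite signs, we use $\langle U^-v',U^+u\rangle=\langle v',u\rangle-2\langle w',y\rangle$ to get
$$\begin{aligned}
f(u)-f(u')-\langle U^-v',U^+u-U^-u'\rangle&=B_f(u,u')+2\langle w',y'\rangle+2\langle w',y-y'\rangle\\
&\ge B_f(u,u')+\tfrac1{260}\|w'\|^2-260\,\theta^2\|\Omega\|^2\|u-u'\|^2\\
&\ge\tfrac1{24}\|v-v'\|^2+\tfrac1{260}\|w'\|^2\\
&\ge\tfrac1{2080}\|U^+v-U^-v'\|^2 .
\end{aligned}$$
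The third line uses (9) and a small $c_0$. The last uses $\|U^+v-U^-v'\|\le\|v-v'\|+2\|w'\|$. The same bound holds with the signs exchanged, so the data agree at any point that has two representations.

The extension theorem gives a convex $\hat f$ with $1040$-Lipschitz gradient. Take $V=\nabla\hat f+\frac\mu2I$. ∎

### A.4 Proof of Lemma 4

We make the chain of subspaces robust and then apply the random rotation argument of Woodworth and Srebro (2016) and Carmon et al. (2020). To preserve monotonicity, we use cutoffs that vary on a logarithmic scale, a classical device in the study of strain (John, 1961).

**Cutoffs.** For $\gamma\in(0,1/2]$, there are $\Theta=e^{O(1/\gamma)}$ and a smooth nonincreasing $\phi$ with
$$\phi=1\text{ on }[0,1],\qquad\phi=0\text{ on }[\Theta^2,\infty),\qquad|t\phi'(t)|+|t^2\phi''(t)|\le\gamma .$$
For instance, take a fixed smooth step function of $\ln t/\ln\Theta^2$.

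Let $P_k$ project onto $\mathcal E_k$, and put $P_{K+1}=I$. For $0<\zeta_0\le\zeta$ and $0\le k<K$, define
$$d_k(z)^2=\sum_{i=k+1}^{K+1}\big(\|(P_i-P_{i-1})z\|-\zeta_0\big)_+^2,\qquad\phi_k(z)=\phi\big(d_k(z)^2/\zeta_0^2\big).$$
Put $\phi_{-1}=0$ and $\phi_K=1$, so that $\phi_k$ is nondecreasing in $k$. Almost everywhere,
$$\|\nabla\phi_k\|\le2\gamma/d_k,\qquad\|\nabla^2\phi_k\|\le6\gamma/d_k^2,$$
and both derivatives vanish where $d_k<\zeta_0$. Also, $\mathrm{dist}(z,\mathcal E_k)\le d_k+\sqrt{K+1}\,\zeta_0$.

**A robust chain.** Let $H_k(z)=P_{k+1}H(P_{k+1}z)$ for $k<K$, and $H_K=H$. These operators are monotone and $(L_1+1)$-Lipschitz. The operators $H_k$ and $H_{k+1}$ agree on $\mathcal E_k$, so they differ by at most $C\,\mathrm{dist}(z,\mathcal E_k)$. Define
$$\widetilde H=\sum_{k=0}^K(\phi_k-\phi_{k-1})H_k=H+\sum_{k<K}\phi_k\,(H_k-H_{k+1}).$$
In the gradient case, write $H=\nabla h$ with $h(0)=0$. Apply the same formula to the potentials $h_k=h\circ P_{k+1}$ to obtain $\widetilde h$, and let $\widetilde H=\nabla\widetilde h$. Here $|h_k-h_{k+1}|\le C\,\mathrm{dist}(z,\mathcal E_k)^2$.

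In both cases, the product rule and the bounds above show that the Jacobian of $\widetilde H$ is a convex combination of the Jacobians of the $H_k$, plus a matrix of norm at most $CK^2\gamma$. They also give $\|\widetilde H-H\|\le CK^2\Theta\zeta_0$.

Suppose $\mathrm{dist}(z,\mathcal E_k)<\zeta_0$ with $k<K$. Then $\phi_i(z)=1$ for $i\ge k$, and the other $\phi_i(z)$ depend only on $P_kz$. Thus
$$\widetilde H(z)=P_{k+1}\widetilde H(P_{k+1}z), \tag{10}$$
and in the gradient case $\widetilde h(z)=\widetilde h(P_{k+1}z)$.

**Embedding.** Let $\chi(z)=\phi(\|z\|^2/D^2)$ on $\mathbb R^d$. Define
$$H_O(z)=\chi(z)\,O\widetilde H(O^\top z)\qquad\text{or}\qquad H_O(z)=\nabla\big[\chi(z)\,\widetilde h(O^\top z)\big]$$
in the monotone and gradient cases respectively. Outside $\mathcal Z_D$ we have $\|\widetilde H(O^\top z)\|\le C\|z\|$ and $|\widetilde h(O^\top z)|\le C\|z\|^2$. So the derivatives of $\chi$ change the Jacobian by at most $C\gamma$.

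Taking $\gamma=c\mu/K^2$ proves the first property. Then choose $\zeta_0$ so small that $\|\widetilde H-H\|\le\zeta$. This proves the second property in the monotone case. In the gradient case, we also use that $\widetilde h-\widetilde h'$ vanishes at $0$ and is $(\|v\|+2\zeta)$-Lipschitz.

**Hiding the subspaces.** Consider a surrogate run in which step $t$ is answered with $P_t\widetilde H(P_t\,\cdot)$ in place of $\widetilde H$, or with $\widetilde h\circ P_t$ in place of $\widetilde h$. In this run, the queries of step $t$ are functions of the coins and of $OP_{t-1}$. The same holds for the output, with $t=K+1$.

Condition on the coins and on $OP_{t-1}$. Then $O$ maps each unit vector orthogonal to $\mathcal E_{t-1}$ to a uniformly random unit vector in a space of dimension at least $d-m$. Hence each such query or output $z$ satisfies
$$\mathbb E\,\mathrm{dist}(O^\top z,\mathcal E_{t-1})^2\le\frac{m\|z\|^2}{d-m}.$$

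Take $d\ge m+8m(BK+1)(\Theta D/\zeta_0)^2$. By Markov's inequality and a union bound, with probability at least $7/8$ this distance is below $\zeta_0$ for every query and output of norm at most $\Theta D$. On that event the surrogate replies equal the true ones: by (10) for queries of norm at most $\Theta D$, and because $\chi=0$ for the others. So the two runs coincide, which proves the third property. ∎

## Appendix B. Proof of Theorem 2

We have $T\ge K/3$ and $\eta\le1/L$. The standard extragradient inequality (Nemirovski, 2004) states that, for all $z$,
$$2\eta\langle V(x_t),x_t-z\rangle\le\|z_{t-1}-z\|^2-\|z_t-z\|^2 .$$
Summing and using monotonicity bounds the error by $D^2/(2\eta T)=\epsilon$.

Apply one iteration with the same operator to $z$ and $z'$, with intermediate points $x$ and $x'$. Let $\Delta_z=V(z)-V(z')$ and $\Delta_x=V(x)-V(x')$. Then $\|x-x'\|\le2\|z-z'\|$, and
$$\begin{aligned}\|z-z'-\eta\Delta_x\|^2&=\|z-z'\|^2-2\eta\langle\Delta_x,x-x'\rangle-2\eta^2\langle\Delta_x,\Delta_z\rangle+\eta^2\|\Delta_x\|^2\\&\le(1+8\eta^2L^2)\|z-z'\|^2 .\end{aligned}$$
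Changing the operator by $\xi$ moves the result of one iteration by at most $2\eta\xi$. For the two runs we therefore get
$$\|z_t-z_t'\|\le2\eta T\xi\,e^{4\eta^2L^2T},\qquad\|x_t-x_t'\|\le5\eta T\xi\,e^{4\eta^2L^2T}.$$
The claim follows from $\eta T=D^2/(2\epsilon)$ and $4\eta^2L^2T=\kappa^2/T\le3\kappa^2/K$. ∎

## Appendix C. Proof of Theorem 3

Let $x_t^*=x_{t-1}^*-\eta V(x_t^*)$, with $x_0^*=0$, be the exact proximal point iterates. They satisfy
$$2\eta\langle V(x_t^*),x_t^*-z\rangle\le\|x_{t-1}^*-z\|^2-\|x_t^*-z\|^2 .$$
So their average has error at most $\epsilon/2$. Taking $z$ to be a zero of $V$ shows that $\|x_t^*\|\le2D$. A proximal step is non-expansive, and changing the operator by $\xi$ moves it by at most $\eta\xi$. The exact iterates of two clients thus differ by at most $\eta T\xi=\xi D^2/\epsilon$.

Let $\alpha=\eta L\le3\kappa/K$ and $e_t^j=\|x_t^j-x_t^*\|$. Then $e_0^j=0$ and
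$$e_t^{j+1}\le e_{t-1}^j+\alpha e_t^j .$$
Induction on $j$ gives $e_t^j\le2D(2\alpha)^j\alpha^{-t}$. For $t\le T\le K/2$, this yields
$$e_t^K\le2D(4\alpha)^{K/2}\le2D(12\kappa/K)^{K/2}\le2D\,2^{-K}.$$
The drift bound follows from the triangle inequality. The error is a $2LD$-Lipschitz function of the point, so the output has error at most $\epsilon/2+4LD^22^{-K}\le\epsilon$. ∎

## Appendix D. Proof of Theorem 5

Let
$$N=\lceil4\kappa/K\rceil\le K,\qquad\ell=\lfloor K/N\rfloor\ge K/(2N),\qquad\lambda=2D^2/(\epsilon N^2).$$
Let $G(y)$ be the result of $\ell$ gradient steps from $y$, each of size $\lambda/\ell\le1/L$. These steps do not increase $f$. Summing the usual inequality for a gradient step therefore gives, for all $u$,
$$f(G(y))-f(u)\le\frac{\|y-u\|^2-\|G(y)-u\|^2}{2\lambda}. \tag{11}$$

Starting from $x_0=v_0=0$, with $\tau_k=2/(k+1)$, perform $N$ iterations of
$$y_k=(1-\tau_k)x_{k-1}+\tau_kv_{k-1},\qquad x_k=G(y_k),\qquad v_k=x_{k-1}+\frac{x_k-x_{k-1}}{\tau_k},$$
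and output $x_N$. This uses $N\ell\le K$ queries.

We follow the argument of Beck and Teboulle (2009). Let $z^*\in\mathcal Z_D$ be a minimizer and $\Delta_k=f(x_k)-f(z^*)$. Inequality (11) with $u=(1-\tau_k)x_{k-1}+\tau_kz^*$ gives
$$\Delta_k\le(1-\tau_k)\Delta_{k-1}+\frac{\tau_k^2}{2\lambda}\big(\|v_{k-1}-z^*\|^2-\|v_k-z^*\|^2\big).$$
We have $\tau_1=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. Dividing by $\tau_k^2$ and summing yields $\Delta_N\le\tau_N^2D^2/(2\lambda)\le\epsilon$.

For the drift, $G$ is non-expansive and moves by at most $\lambda\xi$ when the gradient is changed by $\xi$. Moreover,
$$y_{k+1}=x_k+\tfrac{k-1}{k+2}(x_k-x_{k-1}).$$
So $m_k=\max_{i\le k}\|x_i-x_i'\|$ satisfies $m_{k+1}\le3m_k+\lambda\xi$. Hence
$$m_N\le3^N\lambda\xi/2\le3^{1+4\kappa/K}\,\xi D^2/\epsilon .$$
∎
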